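# Optimal rates of Bregman resolvent schemes for maximal monotone operators in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a common zero of $N\ge 2$ maximal monotone operators on a reflexive Banach space $E$ can be approximated by a deterministic scheme that evaluates $n$ Bregman resolvents. The Legendre function and the parameter may be chosen anew at each evaluation, and a common zero is assumed to lie in the unit ball. For fixed $N$, we construct a scheme with residual $O(\tau_n(E)/n)$, where $\tau_n(E)$ is an $n$-step martingale transform constant, and we prove that this order is exact in $\ell_2(E)$. Consequently, the Hilbert space rate $1/n$ is attained in every UMD space, and it is attained in $\ell_2(E)$ only if $E$ is UMD. We also prove that the optimal worst-case residual in $E$ tends to zero if and only if $E$ is superreflexive. The results are applied to systems of convex minimization problems.

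**AMS Subject Classification:** 47H05, 47J25, 46B09, 90C60

**Keywords:** Maximal monotone operator, Bregman resolvent, Rate of convergence, UMD space, Superreflexive space

## Introduction

Let $E\neq\{0\}$ be a real reflexive Banach space with dual $E^*$ and closed unit ball $B_E$. Given maximal monotone operators $A_1,\dots,A_N:E\to 2^{E^*}$, we look for a point of $F:=\bigcap_{i=1}^N A_i^{-1}(0^*)$. This problem includes convex feasibility and systems of convex minimization problems.

The basic tool goes back to the proximal point algorithm of Martinet [1] and Rockafellar [2]. In a Banach space it is the resolvent relative to a Legendre function $f$,
$$\mathrm{Res}^f_{\lambda A}=(\nabla f+\lambda A)^{-1}\circ\nabla f,\qquad\lambda>0. \tag{1.1}$$
Reich and Sabach [3] obtained a strongly convergent method by evaluating $N$ such resolvents in parallel. Cholamjiak, Cho and Suantai [4] composed them instead and used the shrinking projection method of [5]. Starting from $x_1\in E$ and $C_1=E$, with errors $e_n\to0$, they put
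$$\begin{cases}y_n=\mathrm{Res}^f_{\lambda_n^NA_N}\circ\cdots\circ\mathrm{Res}^f_{\lambda_n^1A_1}(x_n+e_n),\\ C_{n+1}=\{z\in C_n: D_f(z,y_n)\le D_f(z,x_n+e_n)\},\\ x_{n+1}=P^f_{C_{n+1}}(x_1),\end{cases}\tag{1.2}$$
where $D_f$ and $P^f$ are the Bregman distance and projection. Under conditions on $f$ and the parameters, $x_n\to P_F^f(x_1)$.

These theorems give no rate. For convex feasibility in a Hilbert space, cyclic projections approach the individual sets at the rate $o(n^{-1/4})$ [6], and averaged Douglas–Rachford iterates do so at the rate $O(1/n)$ [7]. In Banach spaces, linear rates are known for Bregman projections onto subspaces under regularity conditions [8]. Without such conditions one expects rates to deteriorate with the geometry of the space, as they must for gradient methods on $\ell_p$-balls with $p>2$ [9]. We therefore ask what the best scheme built from the resolvents (1.1) can achieve, and which property of $E$ decides this.

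An *$n$-step scheme* is a deterministic rule that requests at most $n$ values $\mathrm{Res}^f_{\lambda A_i}(x)$ and then outputs a point of $E$. In each request, the index $i$, the point $x$, the parameter $\lambda$ and the Legendre function $f:E\to\mathbb R$ may depend on all earlier answers, provided that the requested value exists. All other computations are free. Thus $k$ iterations of (1.2) form an $Nk$-step scheme. Fix $N\ge2$ and $\delta>0$, and define the *residual* and the *optimal worst-case residual* by
$$r(x)=\max_{i}\ \operatorname{dist}\big(x,A_i^{-1}(\delta B_{E^*})\big),\qquad R_n(E)=\inf_{\text{schemes}}\ \sup_{F\cap B_E\ne\emptyset} r(\text{output}).$$
Rescaling the operators shows that $R_n(E)$ does not depend on $\delta$. For normal cones of closed convex sets, $r(x)$ is the largest distance from $x$ to one of the sets.

With the martingale constant $\tau_n(E)$ defined in (2.1), we prove the following.

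1. We have $R_n(E)\le 384N^2\,\tau_n(E)/n$, and
$$\frac{\tau_n(E)}{840\,n}\le R_n(\ell_2(E))\le 384N^2\,\frac{\tau_n(E)}{n}.$$
2. In every infinite-dimensional UMD space, such as $L^p[0,1]$ with $1<p<\infty$, $R_n(E)$ has exact order $1/n$. Moreover, $R_n(\ell_2(E))=O(1/n)$ if and only if $E$ is UMD.
3. If $E$ is superreflexive, then $R_n(E)$ decays polynomially. Otherwise, $R_n(E)\ge1/720$ for all $n$.

Several earlier ideas enter the proofs. The closest to our upper bound is Sherman's area convexity [10], in which a joint regularizer of the primal and dual variables accelerates finite-dimensional $\ell_\infty$–$\ell_1$ games. We construct such a function in an arbitrary space by Burkholder's method [11]. Related constructions connect online learning with martingale type [12] and with the UMD property [13]. Our update direction is that of projective splitting [14]. The lower bounds use a resisting oracle in the sense of [15]. To make it work against all Legendre functions at once, we base it on the three-cycle of Condorcet's voting paradox.

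## Preliminaries and lemmas

A Legendre function $f:E\to\mathbb R$ is continuous, strictly convex and Gâteaux differentiable [16]. Its Bregman distance is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We use three standard facts.

**(F1)** Let $f:E\to\mathbb R$ be continuous, strictly convex and Gâteaux differentiable, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $f$ is Legendre, and $\nabla f+\lambda A$ is onto $E^*$ for every maximal monotone $A$ [16,17]. The unique solution $y$ of $0^*\in\nabla f(y)+\lambda Ay$ is $\mathrm{Res}^f_{\lambda A}(\nabla f^*(0^*))$.

**(F2)** If $A$ is the normal cone operator of a nonempty compact convex set $C$, then $\mathrm{Res}^f_{\lambda A}(x)$ is the unique minimizer of $D_f(\cdot,x)$ on $C$.

**(F3)** The space $E$ has an equivalent smooth and strictly convex norm $|\cdot|\ge\|\cdot\|$ [18]. We fix one.

Let $\Delta$ be a finite set, give $\Delta^n$ the uniform probability, and write $\|\cdot\|_2$ for the $L^2$-norm. A *difference sequence* consists of functions $d_k:\Delta^k\to E$, $1\le k\le n$, each with mean zero in its last variable. For permutations $\sigma=(\sigma_1,\dots,\sigma_n)$ of $\Delta$, put
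$$d_k^\sigma(\omega)=d_k(\omega_1,\dots,\omega_{k-1},\sigma_k\omega_k).$$
Let $\tau_n(E)$ be the least constant such that
$$\Big\|\sum_{k=1}^n d_k^\sigma\Big\|_2\le\tau_n(E)\,\Big\|\sum_{k=1}^n d_k\Big\|_2\tag{2.1}$$
for all $\Delta$, $(d_k)$ and $\sigma$. The sequence $\tau_n(E)$ is nondecreasing. Since $\|d_k^\sigma\|_2=\|d_k\|_2\le2\|\sum_j d_j\|_2$, we have $1\le\tau_n(E)\le2n$. Summing squares over coordinates gives $\tau_n(\ell_2(E))=\tau_n(E)$.

Recall that $E$ is a *UMD space* if martingale differences in $L^2(E)$ are unconditional, with a uniform constant.

**Lemma 2.1.** (i) *$E$ is UMD if and only if $\sup_n\tau_n(E)<\infty$.*

(ii) *If $E$ is superreflexive, then $\tau_n(E)=O(n^{1/p})$ for some $p>1$.*

*Proof.* (i) Given $\omega_1,\dots,\omega_{k-1}$, the variables $d_k$ and $d_k^\sigma$ have the same distribution, so the two sequences are tangent. In a UMD space, sums of tangent martingale difference sequences have uniformly comparable $L^2$-norms, by the theorem of Hitczenko and McConnell [19], [20, Section 4.4]. Conversely, for $\Delta=\{-1,1\}$, inequality (2.1) expresses unconditionality of Paley–Walsh martingale differences, which implies UMD [20, Section 4.2].

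(ii) By Pisier's theorem [21], there are $p\in(1,2]$ and $C$ such that $\|\sum d_k\|_2\le C(\sum\|d_k\|_2^p)^{1/p}$ for all difference sequences. Apply this to $(d^\sigma_k)$. ∎

**Lemma 2.2.** (James [22]) *If $E$ is not superreflexive, then for every $M$ there are $x_1,\dots,x_M\in B_E$ and $x_1^*,\dots,x_M^*\in B_{E^*}$ such that $\langle x_i^*,x_j\rangle=\frac12$ for $i\le j$ and $\langle x_i^*,x_j\rangle=0$ for $i>j$.*

The next lemma turns (2.1) into a potential function and a family of Legendre functions.

**Lemma 2.3.** *Let $K\ge1$ be an integer, $\tau=\tau_{2K}(E)$ and $\kappa=12\tau/K$. There are $t>0$ and a convex function $U:E^*\times E\to\mathbb R$ with*
$$U(0^*,0)\le12\tau,\qquad U(\xi,s)\ge\|\xi\|+\|s\|,\tag{2.2}$$
*and with the following property. For every $(\xi,s)$ there are $a\in B_E$ and a Legendre function $f:E\to\mathbb R$ such that*
$$\big|f(h)-\tfrac t2|h|^2\big|\le3\|h\|+\kappa,\qquad\forall h\in E,\tag{2.3}$$
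*and, for all $y,y'\in E$, the vectors $u=\nabla f(y-a)$ and $v=\nabla f(a-y')$ satisfy*
$$U\Big(\xi+\frac{u-v}4,\ s+\frac{y-y'}4\Big)\le U(\xi,s)+\frac{\langle u,y\rangle-\langle v,y'\rangle}4+3\kappa.\tag{2.4}$$

*Proof.* Put $Z=B_E\times B_{E^*}$. For $z_j=(x_j,x_j^*)\in Z$, let
$$[z_0,z_1,z_2]=\langle x_2^*-x_0^*,\ x_1-x_0\rangle .$$
By a *tree* we mean a finite rooted tree with labels $z_w\in Z$, in which every internal node $w$ has three ordered children $w0,w1,w2$ whose labels have mean $z_w$. Summing over internal nodes, define
$$\Gamma=\sum_w3^{-\operatorname{depth}w}\,\big|[z_{w0},z_{w1},z_{w2}]\big|,\qquad \Lambda=\sum_w3^{-\operatorname{depth}w}.$$
If $H$ is the depth of the leaf reached by a uniform random descent from the root, then $\Lambda=\mathbb EH$.

**Step 1.** *Every tree satisfies $\Gamma\le12\tau+\kappa\Lambda$.*

Suppose first that the height is at most $K$. We encode the descent on $\mathbb Z_3^{2K}$. From an internal node of depth $k-1$, move to child $\omega_{2k-1}$ at time $2k-1$ if its bracket is nonnegative, and to child $\omega_{2k}$ at time $2k$ otherwise. At all other times stay in place. The labels form a martingale $(X_k,X_k^*)$ in $Z$. Put $d_k=X_k-X_{k-1}$, so that $\|\sum d_k\|_2\le2$.

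Let $\pi$ be the transposition of $1$ and $2$, and let $\pi'(j)=j+1$. Then
$$[z_0,z_1,z_2]=\sum_{j\in\mathbb Z_3}\langle x_j^*,x_{\pi j}-x_{\pi'j}\rangle.$$
With $\sigma=(\pi,\pi',\pi,\pi',\dots)$ and $\sigma'=(\pi',\pi,\pi',\pi,\dots)$, it follows that
$$\Gamma=3\sum_k\mathbb E\langle X_k^*,d_k^\sigma-d_k^{\sigma'}\rangle=3\,\mathbb E\Big\langle X_{2K}^*,\sum_k(d_k^\sigma-d_k^{\sigma'})\Big\rangle\le12\tau .$$
Cutting a general tree at the depths $0,K,2K,\dots$ now gives
$$\Gamma\le12\tau\sum_{j\ge0}\mathbb P(H>jK)=12\tau\,\mathbb E\lceil H/K\rceil\le12\tau+\kappa\Lambda.$$

**Step 2.** *Construction of $U$ and $a$.*

Let $V(z)$ be the supremum of $\Gamma-\kappa\Lambda$ over all trees with root label $z$. The one-node tree and Step 1 give $0\le V\le12\tau$. Joining three trees under a new root gives
$$V\Big(\frac{z_0+z_1+z_2}3\Big)\ge\frac13\sum_{j}V(z_j)+\big|[z_0,z_1,z_2]\big|-\kappa.\tag{2.5}$$
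The function
$$U(\xi,s)=\sup_{z=(x,x^*)\in Z}\big\{\langle\xi,x\rangle+\langle x^*,s\rangle+V(z)\big\}$$
is convex and satisfies (2.2).

Fix $(\xi,s)$ and put $Q(z)=U(\xi,s)-\langle\xi,x\rangle-\langle x^*,s\rangle-V(z)\ge0$. Choose $z_0=(a,a^*)\in Z$ with $Q(z_0)\le\kappa$. Since $Q$ is nonnegative at the barycenter, (2.5) yields $\sum_jQ(z_j)\ge3|[z_0,z_1,z_2]|-3\kappa$. In particular,
$$|\langle x_2^*-a^*,x_1-a\rangle|\le Q(z_1)+Q(z_2)+4\kappa,\qquad\forall z_1,z_2\in Z.\tag{2.6}$$

**Step 3.** *Construction of $f$.*

Define
$$\varphi(h)=U(\xi,s+h)-U(\xi,s)-\langle a^*,h\rangle=\sup_{z\in Z}\{\langle x^*-a^*,h\rangle-Q(z)\},$$
$$\chi(h^*)=U(\xi+h^*,s)-U(\xi,s)-\langle h^*,a\rangle=\sup_{z\in Z}\{\langle h^*,x-a\rangle-Q(z)\}.$$
The function $\varphi$ is convex and $2$-Lipschitz, and $\varphi(0)=0$. Choose $0<t\le\kappa/2$ with $\frac t2|h|^2\le\kappa$ on $2B_E$. This choice does not depend on $(\xi,s)$. Put
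$$f_0(h)=\min_{h'\in E}\Big\{\varphi(h')+\frac{|h-h'|^2}{2t}\Big\}+\frac t2|h|^2,\qquad f=f_0+\langle a^*,\cdot\rangle.$$
The minimum is a continuous convex function of $h$ lying between $\varphi-2t$ and $\varphi$. It is Gâteaux differentiable, because at each point it is touched from above by a Gâteaux differentiable function. Hence (2.3) holds, and $f$ is Legendre by (F1). Moreover, $\varphi\le f_0+\kappa$ on $E$ and $f_0\le\varphi+\kappa$ on $2B_E$.

By (2.6), $\varphi(\pm(x-a))\le Q(z)+4\kappa$ for all $z=(x,x^*)\in Z$. Thus $f_0(\pm(x-a))\le Q(z)+5\kappa$, which gives $\chi(\pm h^*)\le f_0^*(h^*)+5\kappa$ for all $h^*\in E^*$. By the Fenchel equality,
$$\varphi(h)+\chi(\pm\nabla f_0(h))\le\langle\nabla f_0(h),h\rangle+6\kappa,\qquad\forall h\in E.\tag{2.7}$$

**Step 4.** *Proof of* (2.4).

Let $h=y-a$ and $h'=a-y'$, so that $\nabla f_0(h)=u-a^*$ and $\nabla f_0(h')=v-a^*$. The argument of $U$ on the left of (2.4) is the mean of the four points
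$$(\xi+u-a^*,s),\quad(\xi,s+h),\quad(\xi-v+a^*,s),\quad(\xi,s+h').$$
By convexity and (2.7), four times the increase of $U$ is at most
$$\langle u-v,a\rangle+\langle a^*,h+h'\rangle+\langle u-a^*,h\rangle+\langle v-a^*,h'\rangle+12\kappa.$$
This equals $\langle u,y\rangle-\langle v,y'\rangle+12\kappa$. ∎

All our lower bounds come from one configuration. Consider words over the alphabet $\mathbb Z_3\times\{1,\dots,L\}$, and call $j$ the *colour* of the letter $(j,\nu)$.

**Definition 2.4.** The space $E$ has *cyclic systems of depth $m$ and margin $\theta>0$* if, for every $L$, there are $c\in[-1,1]$ and vectors $p_\alpha\in B_E$, $p^*_\alpha\in B_{E^*}$, indexed by the words of length $m$, with the following property. Whenever $\alpha\neq\beta$ first differ at position $l$, and $\alpha_l,\beta_l$ have colours $j,j'$, then
$$(-1)^l\big(\langle p_\alpha^*,p_\beta\rangle-c\big)\ \begin{cases}=0,& j=j',\\ =\theta,& j=j'+1,\\ \ge-\theta,& j=j'-1.\end{cases}\tag{2.8}$$

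**Lemma 2.5.** *If $E$ has cyclic systems of depth $2n+4$ and margin $\theta$, then $R_n(E)\ge\theta/10$. This bound already holds for normal cone operators of polytopes.*

*Proof.* Fix $L\ge80/\theta$ and an $n$-step scheme. We shall take for $A_1$ the normal cone operator of a polytope $C_1$, and for $A_2,\dots,A_N$ that of a polytope $C_2$. By (F2), each request asks for the minimizer of a continuous function $\psi$ on $C_1$ or $C_2$. When the scheme outputs $x$, we add two requests with $\psi=\|\cdot-x\|$, one for each set.

We answer these requests in turn. We maintain a word $\gamma$, initially empty, such that
$$(-1)^i\big(\langle p_\alpha^*,y\rangle-c\big)\ge\theta/10\tag{2.9}$$
for every answer $y$ already given for $C_i$ and every $\alpha$ extending $\gamma$.

**Step 1.** *Choice of an answer.*

Consider a request $(\psi,C_i)$, and let $Y$ be the set of earlier answers for $C_i$. After appending an arbitrary letter to $\gamma$ if necessary, we may assume that the next position $l$ has the parity of $i$. Let $P_j$ be the convex hull of those $p_\beta$ for which $\beta$ extends $\gamma$ and $\beta_l$ has colour $j$. Put
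$$P=\operatorname{conv}(P_0\cup P_1\cup P_2),\qquad S_j=\operatorname{conv}\big(Y\cup(\tfrac34P_j+\tfrac14P)\big).$$
Let $\hat y$ minimize $\psi$ on the compact set $S_0\cup S_1\cup S_2$, say $\hat y\in S_j$. Then $\hat y\in\operatorname{conv}(Y\cup\{b\})$ for some $b\in\frac34P_j+\frac14P$. Next, let $y$ minimize $\psi$ on
$$S=\operatorname{conv}(Y\cup\{b\}\cup P_{j+1}).$$
We have $y\in\operatorname{conv}(Y\cup\{q\})$, where $q=(1-\eta)b+\eta b'$ with $b'\in P_{j+1}$ and $\eta\in[0,1]$.

If $\eta\ge\frac34$, then $y\in S_{j+1}$, so $\psi(y)\ge\psi(\hat y)$. Since $\hat y\in S$, we may then replace $y$ by $\hat y$ and $\eta$ by $0$. Thus we can always arrange that $\eta\le\frac34$. We give the answer $y$.

**Step 2.** *Extension of $\gamma$.*

The representations of $b$ and $b'$ express $q$ as a convex combination of the $p_\beta$ with $\beta$ extending $\gamma$. At position $l$, colour $j$ carries weight at least $\frac34(1-\eta)$ and colour $j+2$ carries weight at most $\frac14(1-\eta)$. Some letter of colour $j+1$ carries weight at most $1/L$. Append that letter to $\gamma$. By (2.8), every $\alpha$ extending the new word satisfies
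$$(-1)^i\big(\langle p^*_\alpha,q\rangle-c\big)\ge\frac{1-\eta}2\,\theta-\frac2L\ge\frac\theta8-\frac\theta{40}=\frac\theta{10}.$$
Since $y\in\operatorname{conv}(Y\cup\{q\})$, condition (2.9) is preserved.

**Step 3.** *Definition of the sets.*

Each of the at most $n+2$ requests uses at most two letters. Choose a word $\alpha$ of length $2n+4$ extending the final $\gamma$. Let $C_i$ be the convex hull of $p_\alpha$ and all the answers for $C_i$. Then $p_\alpha\in C_1\cap C_2\cap B_E$.

For each request, the set $S$ of Step 1 contains the earlier answers for $C_i$, the current answer, and every $p_\beta$ with $\beta$ extending the new word. By induction it also contains all later answers for $C_i$. Hence $y\in C_i\subset S$, and $y$ minimizes $\psi$ on $C_i$. Our answers are therefore the true ones, and the scheme outputs $x$ on these operators.

The last two answers are nearest points to $x$ in $C_1$ and $C_2$. By (2.9) they are at least $\theta/5$ apart, so $r(x)\ge\theta/10$. ∎

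## Convergence rate theorems

We begin with the scheme.

**Theorem 3.1.** *Let $E$ be a real reflexive Banach space, and let $A_1,\dots,A_N$ $(N\ge2)$ be maximal monotone operators with a common zero in $B_E$. Fix an integer $K\ge1$ and $\lambda>0$. Put $\xi_1^i=0^*$ and $s_1^i=0$ for $i<N$. For $k=1,\dots,K$, let $a_k^i,f_k^i$ be given by Lemma 2.3 at $(\xi^i_k,s^i_k)$, and define*
$$\begin{cases}G_k^i=f_k^i(\cdot-a_k^i)\quad(i<N),\qquad G_k^N=\sum_{i<N}f_k^i(a_k^i-\cdot),\\[2pt] y_k^i=(\nabla G_k^i+\lambda A_i)^{-1}(0^*)\quad(i\le N),\\[2pt] u_k^i=\nabla f_k^i(y_k^i-a_k^i),\qquad v_k^i=\nabla f_k^i(a_k^i-y_k^N)\quad(i<N),\\[2pt] \xi_{k+1}^i=\xi_k^i+\frac14(u_k^i-v_k^i),\qquad s_{k+1}^i=s_k^i+\frac14(y_k^i-y_k^N)\quad(i<N).\end{cases}\tag{3.1}$$
*Then the averages $\bar y^i=\frac1K\sum_{k=1}^Ky_k^i$ satisfy*
$$\sum_{i<N}\|\bar y^i-\bar y^N\|\le192\,(N-1)\,\frac{\tau_{2K}(E)}K.\tag{3.2}$$
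*If $\lambda$ exceeds a threshold depending only on $E,N,K,\delta$, then $r(\bar y^N)\le192N\tau_{2K}(E)/K$. Consequently,*
$$R_n(E)\le384N^2\,\frac{\tau_n(E)}n,\qquad\forall n\ge1.\tag{3.3}$$

*Proof.* Let $\tau,\kappa,U$ be as in Lemma 2.3, and let $p\in F\cap B_E$. The proof has four steps.

**Step 1.** *The scheme is well defined and bounded independently of $\lambda$.*

By (2.3), there are $c_1,c_2>0$, depending only on $E,N,K$, such that
$$c_1\|x\|^2-c_2\le G_k^i(x)\le c_2(1+\|x\|^2).$$
By (F1), each $y_k^i$ exists and is obtained by one resolvent evaluation. Monotonicity gives $\langle\nabla G_k^i(y_k^i),y_k^i-p\rangle\le0$, and hence $G_k^i(y_k^i)\le G_k^i(p)$. Together with the displayed bounds and convexity, this gives a constant $M=M(E,N,K)$ with
$$\|y_k^i\|\le M,\qquad\|\nabla G_k^i(y_k^i)\|\le M.\tag{3.4}$$

**Step 2.** *Inequality* (3.2) *holds.*

Put $W_k=\sum_{i<N}\big(U(\xi_k^i,s_k^i)-\langle\xi_k^i,p\rangle\big)$. By (3.1), $-u_k^i\in\lambda A_iy_k^i$ for $i<N$, and $\sum_{i<N}v_k^i\in\lambda A_Ny_k^N$. So (2.4) and monotonicity yield
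$$W_{k+1}-W_k\le\frac14\sum_{i<N}\langle u_k^i,y_k^i-p\rangle-\frac14\Big\langle\sum_{i<N}v_k^i,\,y_k^N-p\Big\rangle+3(N-1)\kappa\le3(N-1)\kappa.$$
From (2.2) and $\|p\|\le1$, we obtain
$$\sum_{i<N}\|s_{K+1}^i\|\le W_{K+1}\le(N-1)(12\tau+3K\kappa)=48(N-1)\tau.$$
Since $s_{K+1}^i=\frac K4(\bar y^i-\bar y^N)$, this is (3.2).

**Step 3.** *For large $\lambda$, each $\bar y^i$ is within $\tau/K$ of $A_i^{-1}(\delta B_{E^*})$.*

Let $J$ be the gradient of $\frac12|\cdot|^2$. By (F1), there is $y$ with $-\lambda^{-1/2}J(y-\bar y^i)\in A_iy$. Apply the monotonicity of $\lambda A_i$ at $y$ and $y_k^i$, and average over $k$. By (3.4),
$$\lambda^{1/2}\,|y-\bar y^i|^2\le M\big(\|y-\bar y^i\|+2M\big).$$
As $\lambda\to\infty$, both $y-\bar y^i$ and $\lambda^{-1/2}J(y-\bar y^i)$ therefore tend to zero, uniformly in the operators. This proves the claim. With (3.2), it gives $r(\bar y^N)\le192N\tau/K$.

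**Step 4.** *Inequality* (3.3) *holds.*

If $n<N$, the output $0$ has residual at most $1$, which suffices. Otherwise take $K=\lfloor n/N\rfloor$. The scheme then uses at most $n$ evaluations, and $n/(2N)\le K\le n/2$. Since $\tau_{2K}(E)\le\tau_n(E)$, (3.3) follows. ∎

Next we show that, in $\ell_2(E)$, no scheme improves on the order of (3.1).

**Theorem 3.2.** *For every real reflexive Banach space $E$, every $N\ge2$ and every $n\ge1$,*
$$\frac{\tau_n(E)}{840\,n}\le R_n(\ell_2(E))\le384N^2\,\frac{\tau_n(E)}n.$$

*Proof.* The upper bound is (3.3), because $\tau_n(\ell_2(E))=\tau_n(E)$. Put $\tau=\tau_n(E)$, $\theta=\tau/(84n)$ and $m=2n+4$. By Lemma 2.5, it suffices to construct, for each $L$, a cyclic system of depth $m$ and margin $\theta$ in $\ell_2(E)$.

**Step 1.** *Division of a martingale transform into equal pieces.*

Choose $\Delta$, $(d_k)$ and $\sigma$ such that $X=\sum d_k$ has $\|X\|_2=1$ and $\|\sum d_k^\sigma\|_2>\tau/2$. By duality, there is $X^*:\Delta^n\to E^*$ with $\|X^*\|_2=1$ such that the numbers
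$$b_k=\mathbb E\langle X^*,d_k^\sigma\rangle$$
satisfy $\sum|b_k|>\tau/2$. Define $b_k'$ in the same way, with $\sigma_k^{-1}$ in place of $\sigma_k$. After replacing some of the $\sigma_k$ by their inverses, we may also assume that $|b_k'|\le|b_k|$.

We have $\sum_k\lfloor|b_k|/(6\theta)\rfloor\ge7n-n\ge m$. So we can choose indices $k(1)\le\dots\le k(m)$ and intervals $I_l\subset[0,1)$ of length $6\theta/|b_{k(l)}|$, in such a way that intervals with the same value of $k(l)$ are disjoint. Put $\varepsilon_l=(-1)^l\operatorname{sign}b_{k(l)}$.

**Step 2.** *Definition of the vectors.*

Take independent, uniformly distributed random variables
$$T\in[0,1),\qquad\rho\in\mathbb Z_3,\qquad\varepsilon\in\{-1,1\},\qquad\zeta(k,\gamma,j)\in\Delta,$$
where $1\le k\le n$, $j\in\mathbb Z_3$, and $\gamma$ runs over the words of length at most $m$. For a word $\alpha$ of length $m$, let $\alpha|_l$ denote its first $l$ letters. Define the $k$th coordinate of $\omega^\alpha\in\Delta^n$ as follows.

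(a) Suppose that $T\in I_l$ for some $l$ with $k(l)=k$, and let $j$ be the colour of $\alpha_l$. Put
$$\omega_k^\alpha=\begin{cases}\sigma_k\,\zeta(k,\alpha|_{l-1},j+1),&\text{if }\varepsilon=\varepsilon_l\text{ and }\rho=j,\\ \zeta(k,\alpha|_{l-1},j),&\text{otherwise.}\end{cases}$$

(b) If there is no such $l$, put $\omega_k^\alpha=\zeta(k,\alpha|_{l'},0)$, where $l'=\#\{l:k(l)\le k\}$.

Given $(T,\rho,\varepsilon)$, each $\omega^\alpha$ is uniform on $\Delta^n$. Hence
$$p_\alpha=X(\omega^\alpha),\qquad p_\alpha^*=\varepsilon\,X^*(\omega^\alpha)$$
are unit vectors of $L^2(E)$ and $L^2(E^*)$. They are measurable with respect to a single finite $\sigma$-algebra. We may therefore regard them as elements of $\ell_2(E)$ and $\ell_2(E^*)$, with the same norms and pairings.

**Step 3.** *Condition* (2.8) *holds with $c=0$.*

Let $\alpha,\beta$ first differ at position $l$, with colours $j,j'$, and put $k=k(l)$. Condition on $(T,\rho,\varepsilon)$. The pairs $(\omega_i^\alpha,\omega_i^\beta)$, $1\le i\le n$, are then mutually independent. The two entries of a pair are equal for $i<k$ and independent for $i>k$.

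For $i=k$ and $T\notin I_l$, the entries are equal or independent, according to the value of $T$ alone. For $T\in I_l$ and $j=j'$, they are equal. For $T\in I_l$ and $j\ne j'$, they are independent, with two exceptions:

- if $j=j'+1$, $\rho=j'$ and $\varepsilon=\varepsilon_l$, then $\omega_k^\beta=\sigma_k\omega_k^\alpha$;
- if $j=j'-1$, $\rho=j$ and $\varepsilon=\varepsilon_l$, then $\omega_k^\beta=\sigma_k^{-1}\omega_k^\alpha$.

Now expand $\langle X^*(\omega^\alpha),X(\omega^\beta)\rangle=\sum_i\langle X^*(\omega^\alpha),d_i(\omega^\beta)\rangle$ and take conditional expectations. The terms with $i<k$ give constants, and those with $i>k$ give zero. The term $i=k$ gives zero when the entries are independent, and gives $b_k$ and $b_k'$ in the two exceptional cases.

Thus the conditional expectation is a function of $T$ alone, plus $b_k$ or $b_k'$ on the relevant exceptional event. That event has probability $|I_l|/6=\theta/|b_k|$. After multiplication by $\varepsilon$, the function of $T$ has mean zero. Therefore $(-1)^l\langle p_\alpha^*,p_\beta\rangle$ equals $0$, $\theta$ and $\theta b_k'/b_k\ge-\theta$ in the three cases of (2.8), respectively. ∎

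**Corollary 3.3.** *Let $E$ be a real reflexive Banach space, and fix $N\ge2$.*

(i) *If $E$ is an infinite-dimensional UMD space, then $\frac1{1680\,n}\le R_n(E)\le\frac{C_EN^2}n$ for all $n$, where $C_E$ depends only on $E$.*

(ii) *$R_n(\ell_2(E))=O(1/n)$ if and only if $E$ is UMD.*

(iii) *There is a uniformly convex and uniformly smooth space in which $nR_n\to\infty$.*

*Proof.* Part (ii) and the upper bound in (i) follow from Lemma 2.1(i) and Theorems 3.1 and 3.2.

Applied to $\mathbb R$, for which $\tau_n=1$, the last proof gives cyclic systems of margin $1/(84n)$ in finite-dimensional Euclidean spaces. By Dvoretzky's theorem, each such space admits a linear map $\iota$ into $E$ with $\frac12\|v\|\le\|\iota v\|\le\|v\|$. The vectors $\iota p_\alpha$ and Hahn–Banach extensions of $\frac12p_\alpha^*\circ\iota^{-1}$ form a cyclic system of margin $1/(168n)$. Lemma 2.5 completes the proof of (i).

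For (iii), take a superreflexive space $E$ that is not UMD (see [23]), with a uniformly convex and uniformly smooth norm. The space $\ell_2(E)$ has both properties, and $\tau_n(E)\to\infty$. Now apply Theorem 3.2. ∎

Whether any uniform rate exists can be decided in $E$ itself.

**Theorem 3.4.** *Let $E$ be a real reflexive Banach space, and fix $N\ge2$. If $E$ is superreflexive, then $R_n(E)=O(n^{-s})$ for some $s>0$. If $E$ is not superreflexive, then $R_n(E)\ge1/720$ for every $n$.*

*Proof.* The first assertion follows from (3.3) and Lemma 2.1(ii). For the second, by Lemma 2.5, it suffices to construct cyclic systems of every depth $m$ and margin $1/72$.

**Step 1.** *Six linear orders on the words of length $m$.*

Let $(\rho,\varepsilon)\in\mathbb Z_3\times\{-1,1\}$. At even positions, order the letters $(j,\nu)$ first by colour, with $\rho+2\prec\rho+1\prec\rho$, and then by the value of $\varepsilon\nu$. At odd positions, use the reverse order. Order the words lexicographically.

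Let $\alpha,\beta,l,j,j'$ be as in Definition 2.4, and let $w(\alpha,\beta)$ be the number of these six orders in which $\alpha$ precedes $\beta$. For even $l$, this number is $3$, $4$ or $2$ according as $j=j'$, $j=j'+1$ or $j=j'-1$. For odd $l$, it is $3$, $2$ or $4$.

**Step 2.** *The vectors.*

Write out the six ordered lists one after another. Let $t_1(\alpha)<\dots<t_6(\alpha)$ be the positions of $\alpha$ in the combined list. With the vectors of Lemma 2.2, put
$$p_\alpha=\frac16\sum_{i=1}^6x_{t_i(\alpha)},\qquad p_\alpha^*=\frac16\sum_{i=1}^6x^*_{t_i(\alpha)}.$$
For $\alpha\ne\beta$, the inequality $t_i(\alpha)\le t_{i'}(\beta)$ holds for the $15$ pairs with $i<i'$, for $w(\alpha,\beta)$ pairs with $i=i'$, and for no others. Hence
$$\langle p_\alpha^*,p_\beta\rangle=\frac{15+w(\alpha,\beta)}{72}=\frac14+\frac{w(\alpha,\beta)-3}{72}.$$
This is (2.8) with $c=1/4$ and $\theta=1/72$. ∎

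Finally, we apply these results to a system of convex minimization problems.

**Theorem 3.5.** *Let $E$ be a real reflexive Banach space. Let $g_1,\dots,g_N:E\to(-\infty,\infty]$ $(N\ge2)$ be proper, lower semicontinuous and convex, with a common minimizer in $B_E$. Run* (3.1) *with*
$$y_k^i=\operatorname*{arg\,min}_{y\in E}\Big\{g_i(y)+\frac1\lambda G_k^i(y)\Big\}.$$
*If $\lambda$ exceeds a threshold depending only on $E,N,K,\delta$, then, for every $i$,*
$$g_i(\bar y^i)\le\min g_i+\delta,\qquad\|\bar y^i-\bar y^N\|\le192\,(N-1)\,\frac{\tau_{2K}(E)}K.$$
*The lower bounds of Theorem 3.2, Corollary 3.3 and Theorem 3.4 hold for this class of problems, with the residual $\max_i\operatorname{dist}(x,\{g_i\le\min g_i+\delta\})$.*

*Proof.* The operators $A_i=\partial g_i$ are maximal monotone [24], and the displayed minimizer is the point $y_k^i$ of (3.1). So the second estimate follows from (3.2).

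Let $p\in B_E$ be a common minimizer. Since $-\lambda^{-1}\nabla G_k^i(y_k^i)\in\partial g_i(y_k^i)$, the bounds (3.4) give $g_i(y_k^i)-g_i(p)\le M(M+1)/\lambda$. The first estimate follows by convexity.

The operators constructed in Lemma 2.5 are subdifferentials of indicator functions, and for them the two residuals coincide. ∎

**Remark 3.6.** The function $f$ in [3,4] is bounded and totally convex on bounded sets. Such a function is uniformly convex on bounded sets [25], so it exists only if $E$ is superreflexive [26]. Theorem 3.4 shows that in the remaining reflexive spaces, no deterministic variant of (1.2) has a residual rate that is uniform in the operators, whatever Legendre functions it uses.

**Remark 3.7.** Our bounds count resolvent evaluations only. The functions in (3.1) depend on $K$ and change from step to step, and we make no claim about the cost of computing them or their resolvents. The factor $N^2$ has not been optimized. We do not know whether $\ell_2(E)$ can be replaced by $E$ in Theorem 3.2 for every infinite-dimensional $E$, nor whether the lower bounds hold for randomized schemes.
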